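# Instrumental variables regression under an $L_q$ restriction: minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finitely many instruments do not identify a regression function. Koziuk and Spokoiny identify it by restricting its $L_2$ norm, and remark that an $L_q$ norm would make the problem ill-posed. This paper determines how ill-posed it becomes. Identification holds for every $1<q<\infty$. The minimax rate for a linear functional of the identified function is found up to constants, for bounded iid data, a fixed number of strong instruments and a first stage of Sobolev smoothness $s>1/4$. With two or more instruments the rate is $n^{-1/2}$ only for $q=2$, however smooth the first stage. For $q<2$, passing from one instrument to two raises the rate to the power $q/2$.

## 1 Introduction

Koziuk and Spokoiny [1] add a restriction on the $L_2$ norm to $K$ instrumental moment equations. Their Theorem 2.3 shows that exactly one radius singles out a solution, and they go on to test linear hypotheses about its coefficients. Their Remark 2.1 asserts, without proof, that $L_q$ norms lead to an ill-posed problem.

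The present paper finds how far this construction extends. The identification statement holds for all $1<q<\infty$ (Section 2). Accuracy of order $n^{-1/2}$ generally does not: Section 3 gives matching upper and lower bounds, including the logarithmic factor, under the conditions of Section 2.1. Section 4 classifies the norms accordingly. The longer proofs are in the Appendix.

## 2 Identification by an $L_q$ norm

### 2.1 Model

The data are $n$ independent copies of $(Y,X,W)\in\mathbb R\times[0,1]\times\mathbb R^K$, where $X$ has a density $\mu$. Consider the system
$$
\mathbb E\,W\bigl(Y-f(X)\bigr)=0,\qquad \|f\|_q=\varrho. \tag{2.1}
$$
Integrals and function norms refer to Lebesgue measure on $[0,1]$. Define the *first stage* $g(x)=\mathbb E(W\mid X=x)\mu(x)$ and the vector $b=\mathbb E\,WY$. The moment equations in (2.1) read $\int fg=b$.

The class $\mathcal P=\mathcal P(K,s,B)$ consists of the distributions satisfying three conditions.

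- **[Bounds]** $|Y|\le B$, $|W|\le B$ and $\mu\le B$.
- **[Strength]** $\int gg^T\succeq B^{-1}I_K$.
- **[Smoothness]** Every component of $g$ has Sobolev norm $\|g_k\|_{H^s}\le B$.

Fix $1<q<\infty$ and a Lipschitz function $\psi\not\equiv0$, for example an element of the trigonometric basis. Constants $c,C>0$, and those implicit in $\asymp$, depend only on $K,q,s,B,\psi$. Put
$$
p=\frac q{q-1},\qquad r=p-1=\frac1{q-1},\qquad \phi(u)=\operatorname{sign}(u)|u|^r,
$$
so that $rq=p$. For $\lambda\in\mathbb R^K$ put
$$
G(\lambda)=\int\phi(\lambda^Tg)\,g,\qquad T(\lambda)=\int\phi(\lambda^Tg)\,\psi .
$$

**Lemma 2.1 (Identification).** *Let $P\in\mathcal P$.*

1. *For $|b'|\le B^2$ the equation $G(\lambda)=b'$ has a unique root. It lies in a ball $\Lambda=\{|\lambda|\le R\}$, with $R\ge1$ independent of $P$.*
2. *If $G(\lambda^*)=b$, then $f_q=\phi(\lambda^{*T}g)$ is the unique solution of $\int fg=b$ with least $L_q$ norm.*
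3. *The system (2.1) has exactly one solution if and only if $\varrho=\|f_q\|_q$.*

*Proof.* Conditions [Bounds] and [Strength] give $\int|\lambda^Tg|^p\asymp|\lambda|^p$. Thus $p^{-1}\int|\lambda^Tg|^p-\lambda^Tb'$ is strictly convex and coercive, with gradient $G(\lambda)-b'$. Its minimizer satisfies $c|\lambda|^p\le\lambda^Tb'$, which proves part 1.

If $\int fg=b$, Hölder's inequality gives
$$
\|f_q\|_q^q=\lambda^{*T}b=\int f\,\lambda^{*T}g\le\|f\|_q\|f_q\|_q^{q-1}.
$$
Strict convexity of $L_q$ gives uniqueness. Finally, if $h\ne0$ and $\int hg=0$, the line $f_q+th$ meets every larger sphere twice. ∎

**Remark 2.1.** Both endpoints fail already for $K=1$ and $b=1$. If $q=1$ and $g\equiv1$, every probability density is a solution of least norm. If $q=\infty$ and $g$ vanishes on an interval, a solution of least norm can be altered there.

The target of inference is the coefficient
$$
\theta=\theta(P)=\int f_q\psi=T(\lambda^*).
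$$
Least norm targets are also used with conditional moment restrictions [2, 3, 4]. In those works, as in [1], the norm is Hilbertian.

### 2.2 Stability

Write $\Delta(u,t)=t(|u|+t)^{r-1}$ for $t>0$, and $\Delta(u,0)=0$. The elementary relation
$$
|\phi(u+h)-\phi(u)|\asymp\Delta(u,|h|),\qquad u,h\in\mathbb R, \tag{2.2}
$$
is used throughout. Define
$$
\gamma=1\ \text{ if }K=1,\qquad \gamma=\min\{q/2,\,2/q\}\ \text{ if }K\ge2 .
$$

**Lemma 2.2.** *For $P\in\mathcal P$ and $\lambda,\lambda'\in\Lambda$,*
$$
|T(\lambda)-T(\lambda')|\le C|G(\lambda)-G(\lambda')|^\gamma .
$$

*Proof.* For $K=1$, $G(\lambda)=\phi(\lambda)\int|g|^p$ and $T(\lambda)=\phi(\lambda)\int\phi(g)\psi$, so the claim is immediate. In general put $h=(\lambda-\lambda')^Tg$, $e=\phi(\lambda^Tg)-\phi(\lambda'^Tg)$ and $\delta=|G(\lambda)-G(\lambda')|$. Then
$$
D:=\int eh\le\delta|\lambda-\lambda'|.
$$
If $q\le2$, then (2.2) and boundedness give $eh\ge c\max(|h|^p,e^2)$. Hence $|\lambda-\lambda'|\le CD^{1/p}$, so $D\le C\delta^q$ and $\|e\|_2\le C\delta^{q/2}$. If $q>2$, they give $eh\ge c\max(h^2,|e|^q)$. Hence $D\le C\delta^2$ and $\|e\|_q\le C\delta^{2/q}$. ∎

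The exponent $\min\{q/2,2/q\}$ is Björnestål's Hölder exponent for metric projections in $L_q$ [5]. Failure of uniform Lipschitz bounds for such projections goes back to Holmes and Kripke [6].

## 3 Accuracy of a linear functional

### 3.1 Known first stage

The exponent $\gamma$ is attained with two strong instruments whose first stage is infinitely smooth and known.

**Theorem 3.1.** *Let $1<q<\infty$, $s>0$ and $B\ge B_0(K,q,s,\psi)$. As $n\to\infty$,*
$$
\sup_g\ \inf_{\hat\theta}\ \sup_{P\in\mathcal P\text{ with first stage }g}\mathbb E|\hat\theta-\theta|\ \asymp\ n^{-\gamma/2}.
$$

*Proof.* For the upper bound, apply Lemma 2.2 to $\hat\theta=T(G^{-1}(\hat b))$, where $\hat b$ is the sample mean of $WY$.

All lower bounds use the following laws $P_{g,b}$. The regressor $X$ is uniform and $Y$ is an independent random sign. Given $(X,Y)$, the components of $W$ are independent, take the values $\pm B_1$, and have means $g_k(X)+b_kY$. The constant $B_1$ exceeds twice every value of $|g_k|+|b_k|$ used. This law has first stage $g$ and $\mathbb E\,WY=b$, and
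$$
\mathrm{KL}(P_{g,b},P_{g',b'})\le C\bigl(\|g-g'\|_2^2+|b-b'|^2\bigr). \tag{3.1}
$$

After a change of sign, $\psi\ge c$ on some interval. Place in this interval disjoint translates $\rho_0,\dots,\rho_{K+1}$ of a smooth nonnegative bump with $\int\rho_k^p=1$.

For $K=1$, take $g=\rho_1$ and $b=1\pm n^{-1/2}$. The two targets differ by an amount of order $n^{-1/2}$.

For $K\ge2$, take $\alpha,\beta\in(0,1]$ with $\max(\alpha,\beta)=1$, and
$$
g_1=\rho_1-\rho_2,\qquad g_2=\alpha\rho_0+\beta(\rho_1+\rho_2),\qquad g_k=\rho_k\quad(k\ge3). \tag{3.2}
$$
These functions are orthogonal and satisfy the conditions uniformly in $\alpha,\beta$. For $|t|\le1/2$ put $\lambda_t=(1,t,0,\dots,0)^T$ and $b(t)=G(\lambda_t)$. Under $P_{g,b(t)}$,
$$
f_q=\phi(t\alpha)\rho_0^r+(1+t\beta)^r\rho_1^r-(1-t\beta)^r\rho_2^r .
$$
The coordinate $b_1(t)=(1+t\beta)^r+(1-t\beta)^r$ is even in $t$, and $b_k(t)=0$ for $k\ge3$. The remaining coordinate is
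$$
b_2(t)=\alpha\phi(t\alpha)+\beta\bigl[(1+t\beta)^r-(1-t\beta)^r\bigr].
$$
Consequently, for $t>0$,
$$
|b(t)-b(-t)|\asymp\alpha(t\alpha)^r+t\beta^2,\qquad T(\lambda_t)-T(\lambda_{-t})\asymp(t\alpha)^r+t\beta .
$$
For $q\le2$ choose $\alpha=1$ and $\beta=t^{(r-1)/2}$. The two orders are then $t^r$ and $(t^r)^{q/2}$. For $q>2$ choose $\beta=1$ and $\alpha=t^{(1-r)/p}$. They are then $t$ and $t^{2/q}$.

Choose $t$ so that the first order is $n^{-1/2}$. By (3.1) the two samples have bounded Kullback–Leibler divergence, and Le Cam's two-point bound [7, Chapter 2] completes the proof. ∎

### 3.2 Unknown first stage

Define
$$
\mathcal R_n=\inf_{\hat\theta}\sup_{P\in\mathcal P}\mathbb E|\hat\theta-\theta|,\qquad \tau=(n\log n)^{-s/(2s+1)},
$$
$$
\delta_n=\begin{cases}n^{-1/2}&\text{if }p\text{ is an even integer},\\ n^{-1/2}+\tau^{1/(q-1)}&\text{otherwise.}\end{cases}
$$

**Theorem 3.2.** *Let $K$ be fixed, $1<q<\infty$, $s>1/4$ and $B\ge B_0(K,q,s,\psi)$. As $n\to\infty$,*
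$$
\mathcal R_n\asymp\begin{cases}\delta_n^{\,q/2}&\text{if }K\ge2\text{ and }q<2,\\ \delta_n&\text{if }K=1\text{ or }q\ge2.\end{cases}
$$
*The same rates hold when the identifying radius is known to be one, that is, over $\{P\in\mathcal P:\|f_q\|_q=1\}$.*

The proof occupies the Appendix.

The closest statistical results concern the norm of one function observed in white noise. Lepski, Nemirovski and Spokoiny [8] discovered the special role of even exponents. Han, Jiao and Mukherjee [9] obtained the exact order $\tau$ for the other exponents over Besov bodies. The proof below borrows two ideas from [8, 9] and from Cai and Low [10]: unbiased estimation of an approximation to a nonsmooth function, and priors with matching moments. The boundary $s=1/4$ is the classical one for root-$n$ estimation of smooth integral functionals [11].

Two further steps are needed here. For $q<2$, the map $G$ must be estimated uniformly in $\lambda$ with an error much smaller than $\tau$. This is done by giving each Fourier frequency of $\phi$ its own spatial resolution.

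The estimated equation must then be solved. For $q<2$ and $K\ge2$, the lower bound shows that the whole error $\delta_n$, including its logarithm, suffers the loss in Lemma 2.2. For $q>2$ the same lemma would suggest $\delta_n^{2/q}$, but a suitable estimator avoids this loss.

## 4 Classification of norms

Under the conditions of Theorem 3.2 there are three cases.

1. **$q=2$.** The rate is $n^{-1/2}$ for every $K$.
2. **$q<2$.** With one instrument, the rate is $n^{-1/2}$ exactly when $q\le(4s+1)/(2s+1)$ or $p$ is even. With two or more, it is never faster than $n^{-q/4}$.
3. **$q>2$.** The rate is $(n\log n)^{-s/((2s+1)(q-1))}$ for every $K$.

For example, if $q=3/2$ and $s\ge1/2$, the rate is $n^{-1/2}$ with one instrument and $n^{-3/8}$ with two. The polynomial exponent is also discontinuous at the Hilbert norm. It equals $1/2$ at $q=2$, but tends to $s/(2s+1)$ as $q\to2$ from either side.

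**Remark 4.1.** Each lower bound shows that, for some $\theta_0$, no test distinguishes $\theta\le\theta_0-c\mathcal R_n$ from $\theta\ge\theta_0+c\mathcal R_n$ with vanishing errors. The bounds therefore limit every test of a linear hypothesis, whatever its calibration. They concern uniform accuracy over $\mathcal P$. The exact rate for $s\le1/4$ and the case of growing $K$ are not treated.

## 5 Appendix

### 5.1 Unbiased estimation of exponentials

The target is bounded, so all estimators are truncated to a fixed interval. Draw $N\sim\mathrm{Poisson}(n/2)$ and use the first $N$ observations. The event $N>n$ has exponentially small probability, and averaging over the randomization does not increase the risk. After renaming $n/2$ as $n$, one may assume $N\sim\mathrm{Poisson}(n)$. The vector $\hat b$ remains the mean of the original sample.

Split $[0,1]$ into $m$ equal cells. Let $\Pi_m$ be the orthogonal projection onto piecewise polynomials of degree at most $\lfloor s\rfloor$. Its kernel $\Pi_m(x,x')$ is bounded by $Cm$ and vanishes unless $x,x'$ share a cell. The standard approximation bounds for $g_m=\Pi_mg$ are
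$$
\|g_m\|_\infty\le C,\qquad\|g-g_m\|_2\le Cm^{-s}.
$$
For $\xi\in\mathbb C^K$ define
$$
a_i(x)=n^{-1}W_i\,\Pi_m(x,X_i),\qquad \mathcal E_m(\xi,x)=\prod_{i\le N}\bigl(1+\mathrm i\,\xi^Ta_i(x)\bigr).
$$
Write $\|Z\|_{(\nu)}=(\mathbb E|Z|^\nu)^{1/\nu}$, where $\nu$ is a positive even integer.

**Lemma 5.1.** *The restrictions of $\mathcal E_m$ to different cells are independent, and $\mathbb E\,\mathcal E_m(\xi,x)=e^{\mathrm i\xi^Tg_m(x)}$. If $|\xi|m\le n$, then*
$$
\bigl\|\mathcal E_m(\xi,x)e^{-\mathrm i\xi^Tg_m(x)}\bigr\|_{(\nu)}\le\exp\bigl(C_\nu|\xi|^2m/n\bigr).
$$

*Proof.* Independence is a property of the Poisson process. For bounded iid $z_i$ one has $\mathbb E\prod_{i\le N}(1+z_i)=\exp(n\mathbb Ez_1)$. Take $z_i=\mathrm i\xi^Ta_i(x)$. Then
$$
n\mathbb Ez_1=\mathrm i\xi^Tg_m(x),\qquad n\mathbb E|z_1|^2\le C|\xi|^2m/n .
$$
If $|\xi|m\le n$, then $|z_1|\le C$, so $|1+z_1|^\nu-1\le\nu\operatorname{Re}z_1+C_\nu|z_1|^2$. Apply the product formula to $|1+z_i|^\nu$. ∎

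Sums over cells are bounded by the Marcinkiewicz–Zygmund inequality. For independent centered $Z_j$ it gives
$$
\Bigl\|\sum_jZ_j\Bigr\|_{(\nu)}\le C_\nu\Bigl(\sum_j\|Z_j\|_{(\nu)}^2\Bigr)^{1/2}. \tag{5.1}
$$

Let $U$ bound all $|\lambda^Tg|$ and $|\lambda^Tg_m|$ for $\lambda\in\Lambda$. Multiply $\phi$ by a smooth compactly supported function equal to one on $[-U,U]$, and call the product $\tilde\phi$. Then
$$
\tilde\phi(u)=\int_{\mathbb R} A(\omega)e^{\mathrm i\omega u}d\omega,\qquad|A(\omega)|\le C(1+|\omega|)^{-1-r}. \tag{5.2}
$$
Indeed, up to a $C_c^\infty$ term, $\tilde\phi(u)=\sum_{k\ge0}2^{-kr}\varphi(2^ku)$ with $\varphi\in C_c^\infty$, and the Fourier transforms can be summed. If $p$ is even, $\phi$ is a polynomial, and (5.2) holds with any exponent in place of $r$.

### 5.2 Upper bound for $q\le2$

**Lemma 5.2.** *If $q\le2$ and $s>1/4$, there are estimators $\hat G,\hat T$, continuous in $\lambda$, such that uniformly over $\mathcal P$,*
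$$
\mathbb E\sup_{\lambda\in\Lambda}\bigl|(\hat G,\hat T)(\lambda)-(G,T)(\lambda)\bigr|\le C\delta_n .
$$

*Proof.* If $p$ is even, let $r$ in this proof denote an exponent in (5.2) so large that $\tau^r\le n^{-1/2}$. Thus $r>1$ in every case. Fix $0<\varepsilon<(r-1)/2$ and an even $\nu\ge K/\varepsilon$.

Put $\chi(\xi)=\int e^{\mathrm i\xi^Tg}(g,\psi)\,dx$. By (5.2),
$$
(G,T)(\lambda)=\int A(\omega)\chi(\omega\lambda)\,d\omega .
$$
Choose $j_n$ with $2^{j_n}\asymp1/\tau$. For $1\le j\le j_n$ define
$$
m_j=\lceil c_0\,nj4^{-j}\rceil,\qquad \hat\chi_j(\xi)=\int\bigl(-\mathrm i\nabla_\xi\mathcal E_{m_j},\ \psi\,\mathcal E_{m_j}\bigr)(\xi,x)\,dx .
$$
Here $m_j\asymp nj4^{-j}$, and $\mathbb E\hat\chi_j(\xi)=\int e^{\mathrm i\xi^Tg_{m_j}}(g_{m_j},\psi)\,dx$.

*Stochastic error.* Let $\mathcal U_j\subset\mathbb C^K$ be the unit neighbourhood of the real ball of radius $R2^j$. On it, $|\xi|m_j/n\le Cc_0$ and $|\xi|^2m_j/n\le Cc_0j$. For small $c_0$, Lemma 5.1 therefore gives $\|\mathcal E_{m_j}(\xi,x)\|_{(\nu)}\le C2^{\varepsilon j}$.

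For $w=1$ or $w=\psi$, consider the entire function
$$
F(\xi)=\int(\mathcal E_{m_j}-\mathbb E\mathcal E_{m_j})(\xi,x)\,w(x)\,dx.
$$
By (5.1), on $\mathcal U_j$,
$$
\|F(\xi)\|_{(\nu)}\le C2^{\varepsilon j}m_j^{-1/2}\le Cn^{-1/2}2^{(1+\varepsilon)j}.
$$
The mean value property and Cauchy's estimate bound $(|F|+|\nabla F|)^\nu$ on the real ball by $C\int_{\mathcal U_j}|F|^\nu$. The volume of $\mathcal U_j$ is at most $C2^{jK}$. Hence, with the supremum over real $\xi$,
$$
\mathbb E\sup_{|\xi|\le R2^j}|\hat\chi_j-\mathbb E\hat\chi_j|\le Cn^{-1/2}2^{(1+2\varepsilon)j}. \tag{5.3}
$$

*Bias.* Put $a=1$ for $s\ge1$ and $a=2$ for $s<1$. Since $s>1/4$, one has $as>1/2$. On the same ball,
$$
|\mathbb E\hat\chi_j-\chi|\le C\bigl(2^jm_j^{-s}\bigr)^a. \tag{5.4}
$$
For $s\ge1$, this holds because $v\mapsto e^{\mathrm i\xi^Tv}(v,\psi)$ is $C2^j$-Lipschitz on bounded sets.

For $s<1$, expand this map around the piecewise constant function $g_{m_j}$. The quadratic remainder integrates to at most $C4^jm_j^{-2s}$. The linear term integrates to zero in the first $K$ coordinates. In the last coordinate, $\psi$ can be replaced by $\psi-\Pi_{m_j}\psi$, which gives at most $C2^jm_j^{-s-1}$. This proves (5.4).

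*Summation.* Let $I_1=\{|\omega|\le2\}$ and $I_j=\{2^{j-1}<|\omega|\le2^j\}$ for $j\ge2$. Set
$$
(\hat G,\hat T)(\lambda)=\operatorname{Re}\sum_{j\le j_n}\int_{I_j}A(\omega)\hat\chi_j(\omega\lambda)\,d\omega .
$$
By (5.2)–(5.4), the expected uniform error is at most
$$
C\tau^r+Cn^{-1/2}\sum_{j\le j_n}2^{(1+2\varepsilon-r)j}+C\sum_{j\le j_n}2^{(a(1+2s)-r)j}(nj)^{-as}.
$$
The first sum is bounded. If $r<a(1+2s)$, the second sum has the order of its last term. That order is $\tau^r$, because $\tau^{-(1+2s)}=(n\log n)^s$. Otherwise the second sum is $O(n^{-as}\log n)=o(n^{-1/2})$. ∎

Let $\hat\lambda$ minimize $|\hat G(\lambda)-\hat b|$ over $\Lambda$, and put $\hat\theta=\hat T(\hat\lambda)$. Let $Z$ be the uniform error in Lemma 5.2 plus $|\hat b-b|$. Then $|G(\hat\lambda)-b|\le2Z$, and Lemma 2.2 gives $|\hat\theta-\theta|\le Z+CZ^\gamma$. By Jensen's inequality, $\mathcal R_n\le C\delta_n^\gamma$, as required for $q\le2$.

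### 5.3 Upper bound for $q>2$

Here $0<r<1$, $1<p<2$ and $\delta_n\asymp\tau^r$. The estimation error is largest where $\lambda^Tg$ is near zero, which is also where $\phi$ is steepest. The next inequality balances the two effects. It is a variant of Young's inequality for shifted power functions [12].

**Lemma 5.3.** *For $0<r<1$, $t\ge0$ and real $u,h$,*
$$
\Delta(u,t)|h|\le2t^r\bigl(\Delta(u,|h|)|h|+t^p\bigr)^{1/p}.
$$

*Proof.* Let $t>0$, and put $d=\Delta(u,|h|)|h|$ and $y=|h|\bigl(t/(|u|+t)\bigr)^{1-r}$. The left side equals $t^ry$. If $|h|\ge|u|$, then $y^p\le|h|^p\le2d$. Otherwise $y^2\le h^2(t/|u|)^{1-r}\le2d\,t^{2-p}$. Thus $y^p\le2d^{p/2}(t^p)^{1-p/2}\le2(d+t^p)$. ∎

**A pointwise estimator.** Take $m=\lceil c_0(n\log n)^{1/(2s+1)}\rceil$. The constants are chosen in the following order.

1. Fix $\varepsilon>0$ so small that $n^{2\varepsilon}\le m^{1/q}$ and $\tau n^{4\varepsilon}\le\tau^{p/2}$ for large $n$, whatever the fixed value of $c_0$.
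2. Fix an even $\nu$ with $\nu\varepsilon\ge K+1$.
3. Fix $c_0$ so small that the bound in Lemma 5.1 is at most $n^\varepsilon$ for $|\xi|\le4R/\tau$. This is possible because $m/(n\tau^2)\sim c_0\log n$ and $m/(n\tau)\to0$.

Let $\kappa$ be a real even Schwartz function with $\int\kappa=1$, whose Fourier transform $\hat\kappa$ is supported in $[-1,1]$. Define
$$
\phi_\tau(u)=\int\tilde\phi(u-\tau y)\kappa(y)\,dy,\qquad \hat f_\lambda(x)=\int A(\omega)\hat\kappa(\tau\omega)\,\mathcal E_m(\omega\lambda,x)\,d\omega .
$$
By Lemma 5.1, $\mathbb E\hat f_\lambda=\phi_\tau(\lambda^Tg_m)$.

For $|u|\le U$, relation (2.2) gives $|\tilde\phi(u-\tau y)-\tilde\phi(u)|\le C(1+|y|)\Delta(u,\tau)$. For $k\ge1$ one has $\int\kappa^{(k)}=0$. Differentiating $\omega^k\hat\kappa(\omega)$ three times shows that $\int(1+|y|)|\kappa^{(k)}|\le Ck^3$. Therefore
$$
|\phi_\tau(u)-\phi(u)|\le C\Delta(u,\tau),\qquad|\phi_\tau^{(k)}(u)|\le C(2/\tau)^k\Delta(u,\tau). \tag{5.5}
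$$

Fix $\lambda\in\Lambda$ and put $u=\lambda^Tg_m(x)$. Expand
$$
\mathcal E_m(\omega\lambda,x)e^{-\mathrm i\omega u}=1+\sum_{k\ge1}M_k(\mathrm i\omega)^k.
$$
Cauchy's formula on $|\omega|=4/\tau$ gives $\|M_k\|_{(\nu)}\le n^\varepsilon(\tau/4)^k$. Since $\hat f_\lambda(x)-\phi_\tau(u)=\sum_{k\ge1}M_k\phi_\tau^{(k)}(u)$, it follows that
$$
\|\hat f_\lambda(x)-\phi_\tau(u)\|_{(\nu)}\le Cn^\varepsilon\Delta(u,\tau). \tag{5.6}
$$

Let $h$ be a deterministic bounded function. Use (5.1), then $p<2$, then Hölder's inequality in each cell:
$$
\Bigl\|\int(\hat f_\lambda-\phi_\tau(u))h\Bigr\|_{(\nu)}\le Cn^\varepsilon\Bigl(\sum_{\text{cells}}\Bigl(\int_{\text{cell}}\Delta(u,\tau)|h|\Bigr)^p\Bigr)^{1/p}\le Cn^\varepsilon m^{-1/q}\|\Delta(u,\tau)h\|_p .
$$
By Markov's inequality and (5.5), with probability at least $1-Cn^{-K-1}$,
$$
\Bigl|\int(\hat f_\lambda-\phi(u))h\Bigr|\le C\|\Delta(u,\tau)h\|_p. \tag{5.7}
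$$

Put $\hat g=\sum_{i\le N}a_i$. With probability at least $1-Cn^{-K-1}$ one also has
$$
\|\hat f_\lambda\|_2\le n^{2\varepsilon},\qquad\|\hat g-g_m\|_2\le\tau n^{2\varepsilon},\qquad|\hat b-b|\le\tau. \tag{5.8}
$$
The first bound follows from (5.6), the second from $M_1=\lambda^T(\hat g-g_m)$, and the third from Hoeffding's inequality.

**Choice of $\lambda$.** The selection uses pairwise comparisons, in the manner of [13]. Let $\mathcal N\subset\Lambda$ be a $1/n$-net with at most $Cn^K$ points. Define
$$
S(\lambda,\lambda')=\tfrac12(\lambda-\lambda')^T\Bigl(\int\hat f_{(\lambda+\lambda')/2}\,\hat g-\hat b\Bigr),
$$
$$
\hat\lambda\in\arg\min_{\lambda\in\mathcal N}\max_{\lambda'\in\mathcal N}S(\lambda,\lambda'),\qquad\hat\theta=\int\hat f_{\hat\lambda}\,\psi .
$$

Let $\lambda_0\in\mathcal N$ be nearest to $\lambda^*$. Put $u_0=\lambda_0^Tg_m$ and $u^*=\lambda^{*T}g$, so that $\|u_0-u^*\|_p\le C\tau$. For $\lambda\in\mathcal N$ put
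$$
\bar\lambda=\tfrac12(\lambda+\lambda_0),\quad u=\bar\lambda^Tg_m,\quad h=u-u_0,\quad D=\int(\phi(u)-\phi(u_0))h .
$$
By (2.2),
$$
D\asymp\int\Delta(u,|h|)|h|\asymp\int\Delta(u_0,|h|)|h|\ge c\|h\|_2^2\ge c|\lambda-\lambda_0|^2. \tag{5.9}
$$
The last step uses $\int g_mg_m^T\succeq(2B)^{-1}I_K$ for large $n$.

For every $\lambda\in\mathcal N$, apply (5.7) to the pairs $(\bar\lambda,h)$ and $(\lambda,\psi)$, and apply (5.8) to $\bar\lambda$. All these bounds hold together with probability at least $1-C/n$. Work on this event.

Since $b=\int\phi(u^*)g$,
$$
\begin{aligned}
S(\lambda,\lambda_0)={}&D+\int(\hat f_{\bar\lambda}-\phi(u))h+\int(\phi(u_0)-\phi(u^*))h\\
&+\tfrac12(\lambda-\lambda_0)^T\Bigl[\int\hat f_{\bar\lambda}(\hat g-g_m)+\int\phi(u^*)(g_m-g)+b-\hat b\Bigr].
\end{aligned}
$$
Each integral in the first line is at most $C\tau^r(D+\tau^p)^{1/p}$ in absolute value. For the first, use (5.7) and Lemma 5.3 with $t=\tau$. For the second, use (2.2), Lemma 5.3 with $t=|u_0-u^*|$, and Hölder's inequality. By (5.8) and (5.9), the second line is at most $C\tau^{p/2}\sqrt D$ in absolute value. Young's inequality now gives
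$$
S(\lambda,\lambda_0)\ge D/2-C\tau^p\qquad\text{for all }\lambda\in\mathcal N.
$$

Since $S$ is antisymmetric, $\max_{\lambda'}S(\lambda_0,\lambda')\le C\tau^p$. Hence $S(\hat\lambda,\lambda_0)\le C\tau^p$, and $D\le C\tau^p$ at $\lambda=\hat\lambda$. As $\Delta(u_0,|h|)^q\le\Delta(u_0,|h|)|h|$,
$$
\|\phi(\hat\lambda^Tg_m)-f_q\|_q\le CD^{1/q}+C\|u_0-u^*\|_p^r\le C\tau^r .
$$
Finally, (5.7) with $h=\psi$ and the bound $\Delta(u,\tau)\le\tau^r$ give $|\hat\theta-\theta|\le C\tau^r$. Thus $\mathcal R_n\le C\delta_n$.

### 5.4 A variable with vanishing odd moments

Priors with matching moments and an additional moment bound are used in [9]. The following explicit version suits the odd function $\phi$.

**Lemma 5.4.** *Suppose $p$ is not an even integer. For every integer $\ell\ge1$ there is a random variable $\eta$ with*
$$
|\eta|\le\ell,\qquad\mathbb E\eta^k=0\ \text{ for odd }k<2\ell,\qquad\mathbb E|\eta|^{2r+4}\le C,\qquad\mathbb E\phi(\eta)\ge c .
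$$

*Proof.* Fix an integer $d>r+3$. Take the positive nodes $1,\dots,\ell$ and $\frac12,\dots,\frac1{d+1}$, and let $\Omega(z)=\prod_t(1-z^2/t^2)$ be the product over them. Give each root $t$ of $\Omega$ the weight $w_t=1/\Omega'(t)$. Then $w_{-t}=-w_t$, and the residue theorem gives $\sum_tw_tt^k=0$ for $k<2\ell$.

At the fractional nodes, $|w_t|\asymp1$ uniformly in $\ell$. At an integer node $k>0$,
$$
|\Omega'(k)|=\frac{(\ell+k)!\,(\ell-k)!}{k\,(\ell!)^2}\prod_{i=2}^{d+1}(i^2k^2-1)\ge k^{2d-1}.
$$
Thus $\sum_t|w_t|\asymp1$ and $\sum_t|w_t||t|^{2r+4}\le C$.

Integrating $z^r/\Omega(z)$ around the right half-plane gives
$$
\sum_{t>0}w_tt^r=-\frac{\cos(\pi r/2)}{\pi}\int_0^\infty\frac{y^r}{\Omega(\mathrm iy)}\,dy .
$$
The cosine is nonzero because $r$ is not an odd integer. The function $\Omega(\mathrm iy)$ is positive, and it is bounded on $[0,1]$ uniformly in $\ell$. So the sum is bounded away from zero.

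Let the law of $\eta$ be proportional to the positive part of $(w_t)$. For an odd function $F$,
$$
\mathbb EF(\eta)=\frac{\sum_tw_tF(t)}{\sum_t|w_t|}.
$$
The claims follow, after replacing $\eta$ by $-\eta$ if necessary. ∎

### 5.5 Lower bounds

Theorem 3.1 supplies the terms $n^{-1/2}$ and $n^{-q/4}$. It remains to obtain the terms involving $\tau$ when $p$ is not even.

**An undetectable perturbation.** Take $m=\lceil(n\log n)^{1/(2s+1)}\rceil$ and $\ell=\lceil\log n\rceil$. Let $\rho$ be a nonzero smooth bump supported in $(0,1)$, with $0\le\rho\le1$. Define
$$
\zeta(x)=c_1\tau\sum_j\eta_j\,\rho(mx-j).
$$
The $\eta_j$ are independent copies of the variable in Lemma 5.4. The sum runs over the cells inside a fixed interval on which $\rho_0\ge c$.

Always $\|\zeta\|_\infty\le\tau\ell\to0$ when $c_1\le1$. For a small fixed $c_1$, Chebyshev's inequality gives, with probability tending to one,
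$$
\|\zeta\|_{H^s}\le1,\qquad\|\zeta\|_p\le C\tau,\qquad\int\phi(\zeta)\psi\ge c\tau^r,\qquad\int\phi(\zeta)\rho_0\ge c\tau^r. \tag{5.10}
$$
For the first bound, interpolate between the integer-order bounds $\|\zeta\|_{H^k}\le C_kc_1\tau m^k$ and use $\tau m^s\le C$.

Start from a fixed law $P_{g,b}$ and add $\sigma\zeta$ to $g_1$, where $\sigma=\pm1$. The two resulting mixtures of sample laws are asymptotically indistinguishable, as follows.

Condition on all data except the first components of the $W_i$. The conditioning variables have the same law under both mixtures. With probability tending to one, every cell contains at most $2n/m$ observations. The cells are conditionally independent. In cell $j$, the likelihood ratio with respect to $\eta_j=0$ is
$$
\prod_i(1+\sigma\eta_jy_i)=\sum_k(\sigma\eta_j)^ke_k(y).
$$
Here the $y_i$ are independent and centered under $\eta_j=0$, with $|y_i|\le Cc_1\tau$. The elementary symmetric polynomials $e_k(y)$ are orthogonal. Since $n\tau^2/m\le1/\log n$, they satisfy $\mathbb Ee_k^2\le(Cc_1^2/\ell)^k/k!$.

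After averaging over $\eta_j$, the terms with $k\le2\ell$ do not depend on $\sigma$. The squared $L_2$ distance between the two averaged ratios is therefore at most
$$
4\sum_{k>2\ell}\frac{(Cc_1^2\ell)^k}{k!}\le Cn^{-2}
$$
for small $c_1$. Summing over cells bounds the total variation distance by $Cm/n+o(1)=o(1)$.

By the method of two fuzzy hypotheses [7, Section 2.7.4], it now suffices to separate the targets on the event (5.10). In both constructions below $b=(1,0,\dots,0)^T$, and the laws belong to $\mathcal P$ on that event.

**The term $\tau^r$, for every $K$.** Take $g_1=\rho_1+\sigma\zeta$ and $g_k=\rho_k$ for $k\ge2$. The supports are disjoint, so $f_q=\phi(g_1)/\|g_1\|_p^p$. Hence
$$
\theta=\int\rho_1^r\psi+\sigma\int\phi(\zeta)\psi+O(\tau^p).
$$
By (5.10), $\mathcal R_n\ge c\tau^r$.

**The term $\tau^{rq/2}$, for $K\ge2$ and $q<2$.** Take (3.2) with $\alpha=1$ and $\beta=\tau^{(r-1)/2}$, and add $\sigma\zeta$ to $g_1$. The function
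$$
\Gamma(t)=\int\phi(g_1+tg_2)g_2=\int\phi(\sigma\zeta+t\rho_0)\rho_0+\beta\bigl[\phi(1+t\beta)-\phi(1-t\beta)\bigr]
$$
is strictly increasing and has a root $t_*$. Put $v=g_1+t_*g_2$. By Lemma 2.1, $f_q=\phi(v)/\|v\|_p^p$.

By (5.10), $\sigma\Gamma(0)\asymp\tau^r$. Since $r>1$, relation (2.2) gives
$$
|\Gamma(t)-\Gamma(0)|\ge c|t|^r\ \text{ for all }t,\qquad|\Gamma(t)-\Gamma(0)|\le C|t|\tau^{r-1}\ \text{ for }|t|\le\tau. \tag{5.11}
$$
Thus $t_*$ has sign $-\sigma$ and $|t_*|\asymp\tau$. In particular $|t_*\beta|\asymp\tau^{p/2}$ and $\|v\|_p^p=2+O(\tau^p)$. It follows that
$$
\theta=\frac12\int(\rho_1^r-\rho_2^r)\psi+\frac r2\,t_*\beta\int(\rho_1^r+\rho_2^r)\psi+O(\tau^r).
$$
The remainder is $o(\tau^{p/2})$ because $r>1$. Therefore $\mathcal R_n\ge c\tau^{p/2}=c\tau^{rq/2}$. This proves the first assertion of Theorem 3.2.

### 5.6 Known radius

The upper bounds apply to every subclass of $\mathcal P$. For the lower bounds, note that multiplying $b$ by a scalar multiplies $f_q$ by the same scalar.

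In the two-point example (3.2), the norm $\|f_q\|_q$ is of order one and is the same at $t$ and $-t$. Divide both vectors $b(\pm t)$ by it.

For $K=1$, use instead $g=(1+t)\rho_1-(1-t)\rho_2$ and $b=\|g\|_p$, with $t=\pm n^{-1/2}$. Both radii equal one, the targets differ by an amount of order $n^{-1/2}$, and (3.1) applies.

In Section 5.5, let $V=\|g_1\|_p$ in the first construction and $V=\|v\|_p=\min_t\|g_1+tg_2\|_p$ in the second. Taking $b_1=V$ makes $\|f_q\|_q=1$. On the event (5.10), this multiplies $\theta$ by a positive constant plus $O(\tau^p)$, so the separation is preserved.

By symmetry, $V$ does not depend on $\sigma$. The first inequality in (5.11) holds for every $\zeta$ and gives $|t_*|\le C\tau\ell$. Changing one $\eta_j$ therefore changes $V$ by at most $C(\tau\ell)^p/m$. The Efron–Stein inequality yields
$$
n\operatorname{Var}V\le Cn(\tau\ell)^{2p}/m\le C\tau^{2r}\ell^{2p}\to0 .
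$$
By (3.1) and Pinsker's inequality, replacing $b_1=V$ by the constant $\mathbb EV$ changes each mixture by $o(1)$ in total variation. With a constant $b$, the mixtures are indistinguishable by Section 5.5. This completes the proof of Theorem 3.2. ∎
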